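\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of the Convergence of\\ Local Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Bayesian optimization descends along a gradient that a Gaussian process learns from function values. Wu, Kim, Garnett and Gardner (2023) showed that one such algorithm approaches stationarity at a rate polynomial in the dimension. We reprove their convergence theorems from Taylor's formula, the triangle inequality in $L^p$, and one identity between squared norms. The proof treats all admissible kernels at once, inverts no matrix, and takes no union bound over iterations. It also removes a logarithmic factor from their noisy rates and shows that projecting onto the domain does not slow these rates.
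\end{abstract}

\section{Introduction}

In high dimension, Bayesian optimization (BO) is often used to seek a local solution only. The \texttt{GIBO} algorithm of M\"uller et al.\ \cite{muller} alternates between sampling where the current gradient is best learned and stepping against the posterior mean of that gradient. Wu et al.\ \cite{wu} gave the first convergence analysis. Their main result (Theorem~2, with the rates in Corollary~2) concerns a Gaussian process sample path in $d$ dimensions, observed with noise of variance $\sigma^2$. With suitable batch sizes, $n$ evaluations produce an iterate with squared gradient norm $O(\sigma d^{4/3}n^{-1/3}\log^2 n)$.

A proof of this result has to answer two questions:
\begin{enumerate}
\item[\textbf{Q1}] How much uncertainty about the gradient remains after a batch of $b$ evaluations?
\item[\textbf{Q2}] How do the gradient errors accumulate along an adaptively chosen trajectory?
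\end{enumerate}
For \textbf{Q1}, we compare the posterior mean with a forward difference. Only two numbers attached to the kernel enter, so no kernel needs a calculation of its own. For \textbf{Q2}, descent requires a bound only on the \emph{sum} of the squared errors. The triangle inequality gives one, whatever the dependence between coordinates or iterations.

Our contributions are the following:
\begin{enumerate}
\item We derive Theorems~1--4 and Corollaries~1--2 of \cite{wu} from three short lemmas. No result of \cite{wu} is used.
\item We replace the confidence factor $2\log(\pi^2t^2/(6\delta))$ in the main theorem by the smaller constant $2\log(\sqrt2/\delta)$.
\item We prove one bound for both the plain and the projected update. This improves the projected rate of \cite{wu} from $n^{-1/6}\log n$ to $n^{-1/3}\log n$.
\end{enumerate}

\section{Background and Related Work}

\paragraph{Gaussian processes and their derivatives.}
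Let $f\sim\mathcal{GP}(\mu,k)$ be observed with independent $\mathcal N(0,\sigma^2)$ noise. Given data $\Dc=\{(z_j,y_j)\}$, we write $\mu_\Dc$ and $k_\Dc$ for the posterior mean and covariance. The gradient has posterior
\begin{equation}\label{eq:posterior}
\nabla f(x)\mid\Dc\ \sim\ \mathcal N\bigl(\nabla\mu_\Dc(x),\Sigma_\Dc(x)\bigr),
\qquad \Sigma_\Dc(x)=\nabla k_\Dc(x,x)\nabla^\top ,
\end{equation}
and $\Sigma_\Dc$ depends on the data only through the locations $z_j$ \cite{rw}. Adaptive sampling preserves \eqref{eq:posterior}: condition on one batch at a time, and note that its locations are fixed once the earlier data are given.

Gaussian conditioning is linear least squares. Thus, for fixed locations, a centered process $F\sim\mathcal{GP}(0,k)$ and its noisy values $Y_j=F(z_j)+\varepsilon_j$,
\begin{equation}\label{eq:ls}
[\Sigma_\Dc(x)]_{ii}=\min_{w}\ \E\Bigl(\partial_iF(x)-\sum_jw_jY_j\Bigr)^2 .
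\end{equation}
If the prior mean is zero, then $\partial_i\mu_\Dc(x)=\sum_jw_jy_j$ for a minimizer $w$. This includes $\sigma=0$, where the pseudoinverse selects a minimizer.

\paragraph{Existing bounds for local BO.}
The analysis of \cite{wu} has been adapted to confidence-bound steps \cite{fan}, Newton steps \cite{tang}, private optimization \cite{sopa} and black-box constraints \cite{jing}. The guarantee of Sopa et al.\ \cite{sopa} already has a $b^{-1/2}$ error term for a general class of smooth isotropic kernels.

The closest later work is by von Rohr, Vernade and Fiedler \cite{vonrohr}. They bound the posterior variance of a derivative by the error of a numerical differentiation rule, as we do, and that idea is not ours. It is a form of the classical optimality of kernel interpolation \cite[Chapter~11]{wendland}; finite-difference designs are also studied in \cite{mutny,wu,tang}. Through separate analyses of the Mat\'ern and RBF kernels, \cite{vonrohr} obtains better exponents in $b$ than \cite{wu} or the present paper. Its noisy convergence theorem concerns a fixed function in a reproducing kernel Hilbert space (RKHS) and carries an information-gain factor, so it does not contain the sample path theorem of \cite{wu}.

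\paragraph{Inexact gradient methods.}
Without projection, our descent inequality is the standard one, which \cite{wu} adapts from \cite{ajalloeian}. Projected inequalities of the same type appear in \cite{ghadimi,grazzi}. Controlling a sum of dependent squared errors by convexity is familiar in stochastic approximation \cite{nemirovski}. It is also known that moment bounds can beat Chernoff bounds \cite{philips}.

\section{The Local Bayesian Optimization Algorithm}

Let $\Xc\subset\R^d$ be convex and compact, and fix $x_1\in\Xc$. We set $\Kc=\R^d$ for the plain update and $\Kc=\Xc$ for the projected update. Given batch sizes $b_t$ and step size $1/L$, iteration $t=1,\dots,T$ runs as follows.
\begin{enumerate}
\item Choose $Z\in\R^{b_t\times d}$ to minimize $\tr\Sigma_{\Dc_{t-1}\cup Z}(x_t)$, to within a prescribed tolerance $\tau_t\ge0$.
\item Observe $f$ at $Z$, and add the observations to $\Dc_{t-1}$ to form $\Dc_t$.
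\item Set $x_{t+1}=\proj_\Kc\bigl(x_t-\frac1L\nabla\mu_{\Dc_t}(x_t)\bigr)$.
\end{enumerate}
Algorithm~1 of \cite{wu} is the case $\tau_t=0$. We allow a tolerance because the infimum in step~1 need not be attained, notably when $\sigma=0$. The batch is a measurable function of the past data. As in \cite{wu}, queries range over $\R^d$, so we regard $f$ as defined there.

\section{Convergence Results}

\textbf{Notation.} Let $f^*=\min_\Xc f$ and $\Delta=f(x_1)-f^*$. The gradient error and the gradient mapping are
\[
\xi_t=\nabla\mu_{\Dc_t}(x_t)-\nabla f(x_t),\qquad
G(x)=L\bigl(x-\proj_\Kc(x-\tfrac1L\nabla f(x))\bigr).
\]
For the plain update, $G=\nabla f$. The next two assumptions hold throughout.

\begin{assumption}\label{as:kernel}
The kernel is positive definite and has the form $k(x,x')=\phi(x-x')$ with $\phi\in C^4(\R^d)$.
\end{assumption}

\begin{assumption}\label{as:domain}
The iterates lie in $\Xc$. (This is automatic for the projected update.)
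\end{assumption}

The kernel enters the rates only through
\[
\kappa=\max_i\bigl(-\partial_i^2\phi(0)\bigr),\qquad M=\max_i\partial_i^4\phi(0).
\]
In every dimension, the unit-scale RBF kernel has $(\kappa,M)=(1,3)$, and the Mat\'ern kernel with $\nu=5/2$ has $(\kappa,M)=(5/3,25)$.

\begin{definition}[Smoothness]
We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz on $\Xc$.
\end{definition}

\begin{definition}[Error function \cite{wu}]
$E_{d,k,\sigma}(b)=\inf_{Z\in\R^{b\times d}}\tr\Sigma_Z(0)$.
\end{definition}

Forcing the weights on old data to be zero cannot lower the minimum in \eqref{eq:ls}. By stationarity, translating $x_t$ and the batch together does not change it. Hence step~1 guarantees
\begin{equation}\label{eq:trace}
\tr\Sigma_{\Dc_t}(x_t)\le E_t,\qquad\text{where } E_t=E_{d,k,\sigma}(b_t)+\tau_t .
\end{equation}
Two lemmas serve both the noiseless and the noisy setting. All remaining proofs are in the appendices.

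\begin{lemma}[Error function]\label{lem:error}
For all $\sigma\ge0$ and all integers $b\ge0$, with $m=\max\{1,\lfloor b/(d+1)\rfloor\}$,
\[
E_{d,k,\sigma}(b)\le\kappa\max\{0,d+1-b\}+\sigma d\sqrt{2M/m}.
\]
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
If $f$ is $L$-smooth, then $\sum_{t=1}^T\|G(x_t)\|^2\le2L\Delta+\sum_{t=1}^T\|\xi_t\|^2$.
\end{lemma}

\subsection{Convergence without Noise}

Here $\sigma=0$, the prior mean is zero, and $\Hc$ is the RKHS of $k$.

\begin{theorem}\label{thm:noiseless}
If $f\in\Hc$ is $L$-smooth and $\|f\|_\Hc\le B$, then
\[
\min_{1\le t\le T}\|G(x_t)\|^2\le\frac{2L\Delta}{T}+\frac{B^2}{T}\sum_{t=1}^TE_t .
\]
\end{theorem}

Lemma~\ref{lem:error} gives $E_{d,k,0}(d+1)=0$, so the following is immediate.

\begin{corollary}\label{cor:noiseless}
If moreover $b_t=d+1$, then after $n=(d+1)T$ evaluations
\[
\min_{1\le t\le T}\|G(x_t)\|^2\le\frac{d+1}{n}\Bigl(2L\Delta+B^2\sum_{t=1}^T\tau_t\Bigr).
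\]
\end{corollary}

Taking $\tau_t=0$ and $\Kc=\R^d$ gives Theorem~1 and Corollary~1 of \cite{wu}.

\subsection{Convergence with Noise}

\begin{assumption}\label{as:gp}
The objective is a continuously differentiable sample path of the known prior $\mathcal{GP}(\mu,k)$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ known.
\end{assumption}

The errors $\xi_t$ are dependent, since they all involve the same function $f$, and their conditional covariances are random. The next lemma allows for both.

\begin{lemma}[Accumulated error]\label{lem:tail}
Let $\xi_1,\dots,\xi_T$ be random vectors and $E_1,\dots,E_T\ge0$ be constants. Suppose that each $\xi_t$, conditionally on some sigma-field $\mathcal F_t$, is centered Gaussian with a covariance of trace at most $E_t$. Then for every real $q\ge2$,
\[
\Pr\Bigl(\sum_{t=1}^T\|\xi_t\|^2>q\sum_{t=1}^TE_t\Bigr)\le\sqrt2\,e^{-q/2}.
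\]
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\delta<1$. Under Assumption~\ref{as:gp}, suppose that $f$ is $L$-smooth with probability at least $1-\delta$. Then, with probability at least $1-2\delta$,
\[
\min_{1\le t\le T}\|G(x_t)\|^2\le\frac{2L\Delta}{T}+\frac{2\log(\sqrt2/\delta)}{T}\sum_{t=1}^TE_t .
\]
\end{theorem}

Theorem~2 of \cite{wu} has the factor $C_t=2\log(\pi^2t^2/(6\delta))$ in place of $2\log(\sqrt2/\delta)$. It follows from ours with $\tau_t=0$ and $\Kc=\R^d$, because $\sqrt2<\pi^2/6$. The case $\sigma=0$, $b_t=d+1$ is Theorem~4 of \cite{wu}.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, let $T\ge2$, $\sum_t\tau_t\le1$ and $n=\sum_tb_t$. With probability at least $1-2\delta$,
\[
\min_{1\le t\le T}\|G(x_t)\|^2\le\frac{2L\Delta}{T}+
\begin{cases}
O(d/T+\sigma d/\log T), & b_t=\lceil d\log^2t\rceil,\\
O(1/T+\sigma d\,T^{-1/2}), & b_t=dt,\\
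O(1/T+\sigma d\,T^{-1}\log T), & b_t=dt^2.
\end{cases}
\]
The hidden constants depend only on $\kappa$, $M$ and $\delta$. In the last two cases, the terms containing $\sigma$ are at most $\sigma d^{5/4}n^{-1/4}$ and $\sigma d^{4/3}n^{-1/3}\log n$, respectively.
\end{corollary}

For fixed $\sigma>0$, the terms of order $1/T$ are of lower order and may be absorbed, as they are in \cite{wu}. The term $d/T$ in the first case is at most $\sigma d$ once $T\ge1/\sigma$. It is also present in the bound of \cite[Theorem~2]{wu}, because that schedule has $b_1=0$.

With $\Kc=\R^d$ we therefore obtain Corollary~2 of \cite{wu}, improved by a logarithmic factor and valid for every kernel in Assumption~\ref{as:kernel}. With $\Kc=\Xc$ we obtain Theorem~3 of \cite{wu}, without its slower terms of order $n^{-1/8}\log n$ and $n^{-1/6}\log n$.

\section{What Has Become Simpler?}

The table compares the three steps. Lemma numbers in the middle column refer to \cite{wu}.

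\begin{center}\small
\begin{tabular}{p{0.13\linewidth}p{0.49\linewidth}p{0.27\linewidth}}
\toprule
Step & Wu et al.\ \cite{wu} & This paper\\
\midrule
Error function & Lemmas 2, 4--7, 12: a matrix inverse and a limit for $\sigma=0$; a Kronecker eigendecomposition for $\sigma>0$, followed by the Lambert function for RBF and rational estimates for Mat\'ern & One Taylor remainder for all kernels and all $\sigma\ge0$\\[3pt]
Accumulated error & Lemmas 10, 11: diagonalization, a Chernoff bound, and a weighted union bound over $t$ & The triangle inequality and a scalar Gaussian moment\\[3pt]
Descent & Lemmas 15--18: separate arguments for the two updates, one needing a bound on $\|\nabla f\|$ & One identity for both updates\\
\bottomrule
\end{tabular}
\end{center}

One can also assemble a proof by inserting the estimates of \cite[\S4.3]{vonrohr} into \cite{wu}. This avoids the eigendecomposition. It still needs two kernel-specific analyses, namely central differences for Mat\'ern and Chebyshev--Lobatto interpolation for RBF, and it leaves the second and third rows unchanged.

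Lemma~\ref{lem:tail} also repairs two slips in the original argument. The proof of \cite[Lemma~10]{wu} removes $d$ absolute values from a product at the cost of a single factor $2$. The proof of \cite[Lemma~11]{wu} equates $2e^{-C_t/2}$ with $6\delta/(\pi^2t^2)$, which is half its value. Theorem~\ref{thm:main} shows that the published theorem nevertheless holds with its stated constants.

\section{Discussion and Open Questions}

The rates of \cite{wu} rest on one property of the prior: its second derivatives have finite variance. Smoother kernels allow better bounds on the error function, and those of \cite{vonrohr} can be substituted directly into Theorem~\ref{thm:main}.

Like Theorem~2 of \cite{wu}, our main theorem concerns a given horizon $T$. Applying Lemma~\ref{lem:tail} to each $\xi_t$ separately with $q=C_t+\log2$, and summing the failure probabilities, gives a version valid for all $T$ at once with factors $C_t+\log2$.

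Inequality \eqref{eq:trace} discards all earlier observations, although they should be informative when the iterates move slowly. We leave open how much the rates improve if they are retained.

\appendix

\section{Technical Lemmas}

Let $\zeta\sim\mathcal N(0,1)$. We use the classical bound
\begin{equation}\label{eq:moment}
\E|\zeta|^q=\frac{2^{q/2}}{\sqrt\pi}\,\Gamma\Bigl(\frac{q+1}2\Bigr)\le\sqrt2\,(q/e)^{q/2}\qquad(q>0),
\end{equation}
which is Burnside's form of Stirling's estimate \cite{burnside}. To verify it, put $\rho(q)=\E|\zeta|^q/(q/e)^{q/2}$. Since $\E|\zeta|^{q+2}=(q+1)\E|\zeta|^q$ and $\log$ is concave,
\[
\log\frac{\rho(q+2)}{\rho(q)}=\log(q+1)-\frac12\int_q^{q+2}\log s\,ds\ge0 .
\]
Thus $\rho(q)\le\lim_{j\to\infty}\rho(q+2j)$, and the limit is $\sqrt2$ by Stirling's formula.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $p=q/2\ge1$ and $c=\|\zeta^2\|_{L^p}$. Given $\mathcal F_t$, the square of the $i$-th coordinate of $\xi_t$ has the law of $v_i\zeta^2$, where $v_i$ is its conditional variance and $\sum_iv_i\le E_t$. The triangle inequality in $L^p$, applied to the sum over coordinates, gives
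\[
\E\bigl[\|\xi_t\|^{2p}\mid\mathcal F_t\bigr]\le(cE_t)^p .
\]
Take expectations and apply the triangle inequality to the sum over iterations:
\[
\Bigl\|\sum_t\|\xi_t\|^2\Bigr\|_{L^p}\le c\sum_tE_t .
\]
If $\sum_tE_t=0$, all errors vanish almost surely. Otherwise, Markov's inequality and \eqref{eq:moment} bound the probability in the lemma by $(c/q)^p=q^{-q/2}\,\E|\zeta|^q\le\sqrt2\,e^{-q/2}$.
\end{proof}

\section{The Bound on the Error Function}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $F\sim\mathcal{GP}(0,k)$, let $e_i$ be the $i$-th unit vector, and let $h>0$. Since $\phi\in C^4$, the process $F$ is twice continuously differentiable in mean square, with $\E(\partial_iF)^2=-\partial_i^2\phi(0)\le\kappa$ and $\E(\partial_i^2F)^2=\partial_i^4\phi(0)\le M$ \cite[\S4.1.1]{rw}. Taylor's formula gives
\[
\Bigl\|\frac{F(he_i)-F(0)}h-\partial_iF(0)\Bigr\|_{L^2}
=\Bigl\|\frac1h\int_0^h(h-s)\,\partial_i^2F(se_i)\,ds\Bigr\|_{L^2}\le\frac{h\sqrt M}2 .
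\]
Suppose $Z$ contains $m$ copies each of $0$ and $he_i$. In \eqref{eq:ls}, use the difference of the two sample averages divided by $h$. Its noise is independent of $F$ and has variance $2\sigma^2/(mh^2)$, so
\begin{equation}\label{eq:coordinate}
[\Sigma_Z(0)]_{ii}\le\frac{Mh^2}4+\frac{2\sigma^2}{mh^2}.
\end{equation}
If $b\ge d+1$, then $m(d+1)\le b$, and one batch achieves \eqref{eq:coordinate} for every $i$. If $b\le d$, then $m=1$, and the first $b$ points of $0,he_1,\dots,he_d$ achieve it for all but at most $d+1-b$ coordinates. Each remaining coordinate contributes at most $\kappa$, by taking $w=0$ in \eqref{eq:ls}. Sum over $i$. The infimum of the right side of \eqref{eq:coordinate} over $h>0$ is $\sigma\sqrt{2M/m}$, including when $\sigma=0$.
\end{proof}

\section{Proofs of the Convergence Theorems}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Fix $t$ and write $g=\nabla f(x_t)$, $\xi=\xi_t$, $u=G(x_t)$ and $v=L(x_t-x_{t+1})$. Smoothness along the segment $[x_t,x_{t+1}]\subset\Xc$ gives
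\[
2L\bigl(f(x_t)-f(x_{t+1})\bigr)\ge2\langle g,v\rangle-\|v\|^2 .
\]
We claim that the right side is at least $\|u\|^2-\|\xi\|^2$. For the plain update this is an equality, since $u=g$ and $v=g+\xi$. In general, expanding both sides verifies the identity
\[
2\langle g,v\rangle-\|v\|^2-\|u\|^2+\|\xi\|^2
=\|\xi+u-v\|^2+2\langle g-u,u\rangle+2\langle g+\xi-v,v-u\rangle .
\]
The vectors $u$ and $v$ are the projections of $g$ and $g+\xi$ onto the closed convex set $S=L(x_t-\Kc)$, which contains $0$. A projection satisfies $\langle a-\proj_Sa,\ \proj_Sa-s\rangle\ge0$ for all $s\in S$. The choices $(a,s)=(g,0)$ and $(a,s)=(g+\xi,u)$ show that both inner products on the right are nonnegative, which proves the claim. Now sum over $t$ and use $f(x_{T+1})\ge f^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
We use the usual power function argument \cite{wendland}. For a $C^2$ kernel, $\partial_{x_i}k(x,\cdot)$ belongs to $\Hc$ and represents the functional $f\mapsto\partial_if(x)$ \cite{zhou}. Let $w$ be the minimizer in \eqref{eq:ls} for $\Dc_t$, $x_t$ and $i$, and put
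\[
r_i=\partial_{x_i}k(x_t,\cdot)-\sum_jw_jk(z_j,\cdot).
\]
The $i$-th coordinate of $\xi_t$ is $-\langle f,r_i\rangle_\Hc$. Inner products of these representers equal the corresponding covariances of $F$, and $\sigma=0$, so $\|r_i\|_\Hc^2$ is the minimum in \eqref{eq:ls}. Cauchy--Schwarz and \eqref{eq:trace} give
\[
\|\xi_t\|^2\le B^2\tr\Sigma_{\Dc_t}(x_t)\le B^2E_t .
\]
Apply Lemma~\ref{lem:descent} and bound the minimum by the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement is trivial for $\delta\ge1/2$. Otherwise $q=2\log(\sqrt2/\delta)>\log8>2$. The point $x_t$ is determined by the data collected before iteration $t$. By \eqref{eq:posterior} and \eqref{eq:trace}, the error $\xi_t$ given $\Dc_t$ is therefore centered Gaussian with a covariance of trace at most $E_t$. Lemma~\ref{lem:tail} gives $\sum_t\|\xi_t\|^2\le q\sum_tE_t$ outside an event of probability at most $\delta$. Outside a second event of probability at most $\delta$, the function $f$ is $L$-smooth and Lemma~\ref{lem:descent} applies. Combine the two inequalities and bound the minimum by the average.
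\end{proof}

\section{Rates for the Batch Sizes}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The integer $m_t=\max\{1,\lfloor b_t/(d+1)\rfloor\}$ is at least $\max\{1,b_t/(4d)\}$. By Lemma~\ref{lem:error},
\[
\sum_{t=1}^TE_t\le1+\kappa\sum_{t=1}^T\max\{0,d+1-b_t\}+\sigma d\sqrt{2M}\sum_{t=1}^Tm_t^{-1/2}.
\]
For $b_t=\lceil d\log^2t\rceil$, only $t=1,2$ contribute to the first sum on the right, which is at most $2d+2$. The second sum is at most $1+2\sum_{t=2}^T1/\log t=O(T/\log T)$.

For $b_t=dt$, the first sum is $1$ and the second is at most $2\sum_tt^{-1/2}\le4\sqrt T$. Also $n\le dT^2$, so $T^{-1/2}\le(d/n)^{1/4}$.

For $b_t=dt^2$, the first sum is $1$ and the second is at most $2(1+\log T)$. Also $T\le n\le dT^3$, so $T^{-1}\log T\le(d/n)^{1/3}\log n$.

Substituting into Theorem~\ref{thm:main} proves all three cases.
\end{proof}

\end{document}
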